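# Sum or Product: A Dichotomy for Coresets in End-to-end Learning from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end learning from crowds trains a classifier together with one confusion layer per annotator. With $N$ instances and $R$ annotators there can be $NR$ annotations. A coreset is a weighted subset of them that preserves the objective up to a factor $1\pm\varepsilon$. We determine which objectives have small coresets when the guarantee covers all confusion layers and classifiers of every architecture.

Fix the number $K$ of classes, a monotone loss, and nonnegative regularizers of the confusion layers and of the classifier's outputs. Either every dataset has, for each fixed $\varepsilon$, a coreset of size $\tilde O(N+R)$, or on some datasets every coreset keeps $(1-O(\varepsilon))NR$ annotations. Two four-point inequalities decide the case. For cross-entropy clipped at probability $\tau\le 1/4$, with volume regularization of weight $\mu\le1$, we construct coresets of size
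$$\tilde O\Big(\varepsilon^{-2}\big[N(\tfrac1\tau+\tfrac1\mu)+R(K+\tfrac1{\mu\tau})\big]\Big).$$
Capped at $NR$, this is optimal in every parameter up to logarithms, provided $\varepsilon\log\frac2{\mu\tau}$ is below a constant. Removing either the clipping or the volume term puts the objective in the second case.

## Introduction

Crowdsourcing supplies many of the labels on which deep networks are trained. A standard way to use them is Coupled Cross-Entropy Minimization (CCEM), which fits the classifier and the annotators' confusion matrices $A_r$ jointly (Rodrigues and Pereira 2018; Ibrahim, Nguyen, and Fu 2023). Its objective has one term per annotation, so its size can be the product of the number of instances and the number of annotators.

Yang, Li, and Pedrycz (2026) began the study of coresets for CCEM. They observed that compressing each annotator separately multiplies the coreset size by $R$, and asked for a better bound. They proposed that the volume regularizer $-\log\det A_r^\top A_r$ makes small coresets possible, and remarked on the coincidence that it is also used for identifiability. Their analysis concerns binary linear classifiers with a norm penalty. Their bound is polylogarithmic in the number of annotations, and it cannot hold as stated (Remark 1).

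Their proposal leaves three questions open. Does volume regularization really create coresets? Which other regularizers do? What happens for deep classifiers and more than two classes?

We answer these questions by treating the classifier's output on each instance as a free variable. Our upper bounds therefore hold for all architectures at once, and our lower bounds concern coresets with this guarantee. Our contributions are as follows.

- **A dichotomy.** For fixed $K$, any monotone loss and any nonnegative regularizers, the worst-case coreset size is either nearly linear in $N+R$ or $(1-O(\varepsilon))NR$. The first case holds exactly when the cost satisfies a four-point condition that we call stability (Theorems 1 and 3).
- **The link with identifiability.** Take clipped cross-entropy and a confusion regularizer that has closed sublevel sets and vanishes only at nonsingular matrices. Then stability is equivalent to an identifiability condition (Theorem 4). The volume regularizer satisfies it.
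- **The optimal size under volume regularization.** For clipped cross-entropy and small $\varepsilon$, we determine the dependence on $N,R,K,\varepsilon$, the regularization weight and the clipping level, up to logarithms (Theorems 2 and 5). In particular, the bound grows with $K$ only through $RK$, although the model has about $NK+RK^2$ parameters.

Both constructions run in polynomial time and need no estimate of the confusion matrices. They compress the objective; they do not solve the resulting nonconvex problem.

## Related Works

**End-to-end Learning from Crowds.** Rodrigues and Pereira (2018) introduced the crowd layer, and Tanno et al. (2019) added a trace regularizer. Ibrahim, Nguyen, and Fu (2023) analyzed CCEM and used volume regularization for identifiability.

**Coresets.** Sensitivity sampling (Feldman and Langberg 2011) gives coresets for norm-regularized linear classification (Tolochinsky, Jubran, and Feldman 2022). Optimal dimension-free sample sizes for that problem are now known (Alishahi et al. 2026). These results have no annotator parameters. Frick, Krivošija, and Munteanu (2024) give coresets for item response models, with one side of the model fixed in each step. Jambulapati et al. (2024) sparsify sums of losses of linear forms, whereas the CCEM prediction is bilinear.

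**Sparsification of Constraints.** The closest results extend cut sparsification (Benczúr and Karger 1996) to two-variable predicates. Filtser and Krauthgamer (2017) treat Boolean domains, and Butti and Živný (2020) treat finite domains. A predicate is sparsifiable exactly when no $2\times2$ subtable has a single nonzero entry. Brakensiek and Guruswami (2025) treat higher arity through non-redundancy. For $0/1$ costs, stability is the Butti–Živný condition. Our dichotomy covers real, possibly unbounded costs on continuous domains, where an obstruction may exist only in a limit.

We borrow several tools. Recursive sparse cuts follow Kannan, Vempala, and Vetta (2004), and degree-based sampling in expanders follows Spielman and Teng (2011). Stability resembles the relaxed triangle inequalities used for clustering (Feldman, Schmidt, and Sohler 2013). Our covering bound uses Maurey's empirical method (Pisier 1981). The random-subset test in Lemma 1 is in the spirit of lower bounds for cut sketches (Andoni et al. 2016).

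## Preliminaries

### End-to-end Learning from Crowds

**Notation.** There are $N$ instances, $R$ annotators and $K\ge2$ classes. An annotation $e=(r,i,y)$ says that annotator $r$ gave label $y$ to instance $i$. Each pair $(r,i)$ occurs at most once, and the set $E$ of annotations has size $M\ge2$. We write $\mathbf e_k$ for unit vectors, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $C$ for absolute constants. The notation $\tilde O$ hides powers of $\log M$.

**End-to-end Training.** Let $\mathcal A$ be a nonempty set of column-stochastic $K\times K$ matrices, and $\mathcal P$ a nonempty set of probability vectors. An annotation with label $y$ costs
$$c_y(A,f)=\ell([Af]_y)+\rho(A)+\psi(f),\qquad A\in\mathcal A,\ f\in\mathcal P. \tag{1}$$
Here $\ell$ is monotone, and all three terms are finite and nonnegative on $\mathcal A\times\mathcal P$. Nothing else is assumed.

Our main example is the **volume-regularized cost**
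$$c_y(A,f)=\ell_\tau([Af]_y)+\mu V(A), \tag{2}$$
where $\ell_\tau(p)=-\log\max(p,\tau)$ and $V(A)=-\log\det A^\top A$, with $0<\tau\le1/4$ and $0<\mu\le1$. It is defined for all nonsingular stochastic $A$ and all probability vectors $f$. Put $B=\log(1/\tau)$. The loss $\ell_\tau$ is $1/\tau$-Lipschitz, and $1-p\le\ell_\tau(p)\le B$. We also put
$$\Lambda=N\Big(\frac1\tau+\frac1\mu\Big)+R\Big(K+\frac1{\mu\tau}\Big).$$

### Coresets

**Definition 1 (Query).** A query $\theta$ assigns a matrix $A_r\in\mathcal A$ to each annotator and an output $f_i\in\mathcal P$ to each instance. For $e=(r,i,y)$, write $c_e(\theta)=c_y(A_r,f_i)$.

**Definition 2 ($\varepsilon$-coreset).** Weights $u_e\ge0$ form an $\varepsilon$-coreset if every query satisfies
$$\Big|\sum_e u_ec_e(\theta)-\sum_e c_e(\theta)\Big|\le\varepsilon\sum_e c_e(\theta).$$
The size of the coreset is the number of nonzero weights.

Every classifier with outputs in $\mathcal P$ gives queries through $f_i=f(x_i)$. A nonnegative term that does not depend on the annotations, such as weight decay, can be added to both objectives without affecting the guarantee.

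## Lower Bound

We consider the three cases of Yang, Li, and Pedrycz (2026).

**Cases (a) and (b): A Single Annotator or a Single Instance.** Take cost (2) and let every label be $1$. The query $A_r=I$, $f_i=\mathbf e_1$ costs zero. Changing one instance or one annotator can make the cost positive. So every instance and every annotator must retain an annotation, and order $N+R$ is the best possible size.

**Remark 1.** A norm penalty does not remove the dependence on $R$. In cost (11) of Yang, Li, and Pedrycz (2026), take one instance and the zero classifier. An annotator with $A_r=I$ pays $\log2$. One with both diagonal entries $3/4$ pays $3\log2$, and satisfies their Assumption 2 with $\xi=1/2$. Switching all omitted annotators to this matrix leaves the coreset's value unchanged. Hence a $\frac13$-coreset keeps at least $R/2$ annotators, contrary to their Theorem 5. The gap is that their sensitivity bound depends on $A_r$, which is part of the query.

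**Case (c): Multiple Instances, Multiple Annotators.** Whether the two requirements add or multiply depends on the following property.

**Definition 3 (Stability).** The cost (1) is *stable* if for every $\eta>0$ there is $C_\eta\ge2$ such that, for every $c=c_y$ and all $A,A'\in\mathcal A$ and $f,f'\in\mathcal P$,
$$c(A,f')\le(1+\eta)\,c(A',f')+C_\eta\,[c(A,f)+c(A',f)], \tag{S1}$$
$$c(A',f)\le(1+\eta)\,c(A',f')+C_\eta\,[c(A,f)+c(A,f')]. \tag{S2}$$

By (S1), two matrices that both fit one output well must behave alike on every other output. Inequality (S2) exchanges the roles of matrices and outputs.

**Theorem 1 (No small coreset without stability).** *If the cost (1) is not stable, there is $\eta>0$ with the following property. For all $N$ and $R$ there is a dataset on which every $\varepsilon$-coreset, $\varepsilon\le1/2$, has size at least $(1-4\varepsilon/\eta)NR$.*

*Proof.* For some label $y$ and some $\eta$, one of the two inequalities fails with arbitrarily large constants. Suppose it is (S1); for (S2), exchange instances and annotators. Let every annotator give label $y$ to every instance, and fix a coreset.

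Take a sequence of violations with constants tending to infinity, and divide all costs by $c(A,f')>0$. Then $c(A,f)$ and $c(A',f)$ tend to zero. Along a subsequence, $c(A',f')$ tends to some $x\le1/(1+\eta)$.

Fix an instance $i$, and let $T$ be the set of annotators whose annotation of $i$ is omitted. Give output $f'$ to $i$ and $f$ to all other instances. Compare the query in which all annotators use $A'$ with the query in which those in $T$ switch to $A$. In the limit, their coreset values agree, while their true values are $Rx$ and $Rx+|T|(1-x)$. Therefore
$$(1-\varepsilon)\big(Rx+|T|(1-x)\big)\le(1+\varepsilon)Rx.$$
Since $x/(1-x)\le1/\eta$, this gives $|T|\le4\varepsilon R/\eta$. Sum over $i$. ∎

For $K=2$ and $\ell_\tau$ without regularization, take $A=I$, let $A'$ have first row $(1,1)$, and let $f=\mathbf e_1$, $f'=\mathbf e_2$. Then $x=0$, so no annotation can be omitted. If the instances lie on a circle in $\mathbb R^3$ whose plane misses the origin, these queries are limits of logistic classifiers. Thus the product bound is already attained by linear models.

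We next show what volume regularization cannot save.

**Theorem 2 (Lower bound with volume regularization).** *Let $H=8\log\frac2{\mu\tau}$ and $\varepsilon H\le1/1100$. For all $N,R,K$ there is a dataset with at most $N$ instances and $R$ annotators on which every $\varepsilon$-coreset for cost (2) has size $\Omega(\min\{NR,\ \Lambda/(\varepsilon H)^2\})$.*

**Lemma 1.** *Consider a complete table $X\times J$ of annotations, where one of $X,J$ consists of instances and the other of annotators. Suppose that queries can put each member of $X\cup J$ in state $0$ or $1$ independently. Suppose that $(x,j)$ costs $c_{\alpha\beta}$ in states $(\alpha,\beta)$, and that annotations outside the table cost zero. Let $0<q\le1/2$, $\varepsilon H\le1/1100$, and*
$$c_{\alpha0}\le Hq,\qquad c_{\alpha1}\le H,\qquad |c_{11}-c_{10}-c_{01}+c_{00}|\ge\tfrac12.$$
*Then every $\varepsilon$-coreset keeps $\Omega(|X|\min\{|J|,\,1/(q\varepsilon^2H^2)\})$ annotations of the table.*

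*Proof.* Let $n=|J|$ and $D_x(S)=\sum_{j\in S}(u_{xj}-1)$. The query $(T,S)$ that puts $T\subseteq X$ and $S\subseteq J$ in state $1$ costs at most $H|X|(qn+|S|)$. Inclusion–exclusion over $(T,S)$, $(T,\emptyset)$, $(\emptyset,S)$ and $(\emptyset,\emptyset)$ gives
$$\Big|\sum_{x\in T}D_x(S)\Big|\le8\varepsilon H|X|(qn+|S|).$$
Apply this to the sets on which $D_x(S)$ is positive and negative. Then let $S$ contain each $j$ independently with probability $q$. By Markov's inequality, at least half of the $x$ satisfy
$$\mathbb E|D_x(S)|\le64\varepsilon Hqn. \tag{3}$$

Suppose that such an $x$ keeps $k\le n/2$ annotations, and put $b_j=u_{xj}-1$. If $\sum_jb_j\le-n/4$, then $\mathbb E|D_x|\ge qn/4$, contradicting (3). Hence $\sum_{j\text{ kept}}|b_j|\ge n/4$.

Let $\chi_j$ indicate that $S$ and an independent copy differ at $j$. Its mean $q'$ lies in $[q,2q]$. Symmetrization and Khintchine's inequality, followed by Cauchy–Schwarz and Jensen's inequality, give
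$$\mathbb E|D_x|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_j\chi_jb_j^2\Big)^{1/2}\ge\frac1{2\sqrt2}\,\mathbb E\frac{\sum_{\rm kept}\chi_j|b_j|}{(\sum_{\rm kept}\chi_j)^{1/2}}\ge\frac{q'n}{8\sqrt2\sqrt{1+kq'}},$$
where $0/0=0$. With (3), this yields $1+2kq\ge(768\varepsilon H)^{-2}\ge2$. So $k=\Omega(1/(q\varepsilon^2H^2))$. ∎

*Proof of Theorem 2.* Write $[a,b]$ for the matrix that has upper-left block $\begin{pmatrix}a&b\\1-a&1-b\end{pmatrix}$ and agrees with $I$ elsewhere. Let $\zeta=-\log(1-2\tau)\le4\tau$. On a complete table with all labels $1$, each row below satisfies the hypotheses of Lemma 1.

| $X$ | $q$ | Annotator states | Instance states | $c_{00},\ c_{10},\ c_{01},\ c_{11}$ |
|---|---|---|---|---|
| Instances | $\tau$ | $[1,0],\ [0,1]$ | $\mathbf e_1,\ (1-2\tau)\mathbf e_1+2\tau\mathbf e_2$ | $0,\ \zeta,\ B,\ B-\log2$ |
| Instances | $\mu/2$ | $[1,1-q],\ [1,0]$ | $\mathbf e_1,\ \mathbf e_2$ | $4q\log\frac1q,\ 4q\log\frac1q-\log(1-q),\ 0,\ B$ |
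| Annotators | $\mu\tau$ | $[1,0],\ [1,2\tau]$ | $\mathbf e_1,\ \mathbf e_2$ | $0,\ 2\mu\zeta,\ B,\ B-\log2+2\mu\zeta$ |
| Annotators | $1/2$ | $[1,0],\ [0,1]$ | $\mathbf e_1,\ \mathbf e_2$ | $0,\ B,\ B,\ 0$ |

The first three rows give the terms $N/\tau$, $N/\mu$ and $R/(\mu\tau)$.

For the term $RK$, form $G=\min(N,\lfloor K/2\rfloor)$ blocks of $\lfloor N/G\rfloor$ instances. Everyone gives label $2g-1$ to block $g$. Apply the last row to one block at a time, using classes $2g-1$ and $2g$, while the other blocks stay at zero cost. The $G$ bounds add.

Finally, choose the dataset that corresponds to the largest of the four terms of $\Lambda$. ∎

## Coresets with Regularization

### Main Results

**Theorem 3 (Coreset for stable costs).** *Suppose that the cost (1) is stable, and let $\varepsilon\in(0,1)$. For a suitable $\lambda$, Algorithm 1 returns, with probability at least $0.9$, an $\varepsilon$-coreset of size $O((N+R)\log^bM)$. The exponent $b$ depends only on the cost. The implied constant depends only on the cost (including $K$) and on $\varepsilon$.*

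Theorems 1 and 3 form the dichotomy. Their proofs never use that $A$ and $f$ are stochastic, so they also classify costs of the form (1) on arbitrary sets of real matrices and vectors.

For clipped cross-entropy, stability can be read from the zero set $Z=\{A\in\mathcal A:\rho(A)=0\}$. Call $\rho$ *identifying* if
$$A,A'\in Z\ \text{ and }\ A_{yk}=A'_{yk}=1\quad\Longrightarrow\quad A\text{ and }A'\text{ have the same row }y.$$
In words, the true class of an annotation explained at zero cost determines the confusion row of its label.

**Theorem 4 (Coresets and identifiability).** *Let $\ell=\ell_\tau$, let $\psi=0$, and let $\mathcal P$ be the whole simplex. If the cost is stable, then $\rho$ is identifying. The converse holds if the sublevel sets of $\rho$ are closed in $\mathbb R^{K\times K}$ and every matrix in $Z$ is nonsingular.*

**Theorem 5 (Coreset with volume regularization).** *For cost (2), any dataset and $\varepsilon\in(0,1)$, Algorithm 2 with $\lambda=C\varepsilon^{-2}\log^{13}M$ returns, with probability at least $0.9$, an $\varepsilon$-coreset of size $O(\varepsilon^{-2}\Lambda\log^{14}M)$. The constants are absolute.*

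| Cross-entropy | Regularization | Size |
|---|---|---|
| Clipped | None, even with all eigenvalues at least $\xi<1$ | Product |
| Clipped | Trace, $K\ge3$ | Product |
| Clipped | Volume | Sum |
| Exact | Volume | Product |
| Exact | Volume and squared logit range | Sum |

Table 1: Examples of the dichotomy, verified at the end of this section.

Put $\phi=1/(8\log_2 2M)$ and $\gamma=\phi^2/2$. An *expander* is a connected graph whose normalized Laplacian has second-smallest eigenvalue at least $\gamma$. Both algorithms use the following decomposition.

**Lemma 2.** *Take a graph with at most $M$ edges, and some sets of edges, called groups, with thresholds summing to $\Theta\ge0$. In polynomial time, the edges can be partitioned into a remainder of size at most $4\Theta$ and at most $1+\log_2M$ layers, such that:*

1. *every component of a layer is an expander;*
2. *a group that meets a layer has at least its threshold number of edges in that layer.*

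**Algorithm 1: Sampling for stable costs.**

1. For each label, form the bipartite graph of the annotations with that label.
2. Apply Lemma 2 with no groups. Call each component of each layer a *piece*.
3. For an edge $e$ whose ends have degrees $d_r,d_i$ in its piece, round $\min\{1,\lambda/\min(d_r,d_i)\}$ up to a power of two, $q_e$.
4. Keep each $e$ independently with probability $q_e$, and give it weight $1/q_e$.

**Algorithm 2: Sampling with volume regularization.**

1. View $(r,i,y)$ as an edge between the instance $i$ and the *row* $(r,y)$. Give all edges weight $1$.
2. Form one group for each instance, row and annotator, consisting of its edges. Their thresholds are $\lambda(\frac1\tau+\frac1\mu)$, $\lambda$ and $\frac\lambda{\mu\tau}$, respectively.
3. Apply Lemma 2, and output the remainder with its current weights.
4. Keep each edge of the layers independently with probability $1/2$, doubling its weight. Repeat from step 3 on these edges until none is left.

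### Proofs of Main Results

We use three standard facts. Here $\mathrm{vol}$ is the sum of degrees, and the $\sigma_e$ are independent uniform signs.

- **Cheeger's inequality** (Chung 1997). In an expander, a set $S$ with at most half the volume has at least $\frac\gamma2\mathrm{vol}(S)$ boundary edges. In any other connected graph, such a set with fewer than $\phi\,\mathrm{vol}(S)$ boundary edges can be found in polynomial time.
- **Sign patterns** (Warren 1968; Pollack and Roy 1993). Any $p$ real polynomials of degree at most two in $n$ variables take at most $(Cp)^n$ patterns in $\{-,0,+\}^p$.
- **Dudley's bound** (Dudley 1967). Suppose that $\mathcal T\subseteq\mathbb R^m$, $m\le M$, lies within distance $\varrho$ of the origin and is covered by $\mathcal N(x)$ Euclidean balls of radius $x$. Then
$$\mathbb E\sup_{t\in\mathcal T}|\langle\sigma,t\rangle|\le C\varrho+C\int_{\varrho/\sqrt M}^{\varrho}\sqrt{\log\mathcal N(x)}\,dx.$$

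*Proof of Lemma 2.* Start with $m>4\Theta$ edges. As long as possible, delete a nonempty group that is below its threshold, or delete the sparse cut of a component that is not an expander.

Deletions of the first kind remove at most $\Theta$ edges. Charge each cut to the edge ends on its smaller side, at most $\phi$ each. Whenever an end is charged, the volume of its component at least halves. So cuts remove at most $2m\phi\log_2 2M=m/4$ edges.

The surviving edges form a layer. Repeat on the deleted edges, of which there are at most $m/2$. ∎

#### Stable costs

Fix a piece with $m$ edges and a query of total cost $L$ on it. The next lemma assigns each vertex a height that nearly determines the costs of its edges to much lower vertices.

**Lemma 3.** *There is $\Gamma=O(\log^{b'}M)$, with constants depending only on $C_1$, and there are heights $h_v\ge0$ with $\sum_vd_vh_v\le\Gamma L$, such that for every $\eta\in(0,1)$ and every edge $e=(r,i)$,*
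$$|c_e-h_i|\le\eta h_i+2C_\eta h_r,\qquad |c_e-h_r|\le\eta h_r+2C_\eta h_i. \tag{4}$$

*Proof.* Start a simple random walk at annotator $r$ with probability $d_r/m$. For odd $T$, let $D_T$ be the expectation of $c(A_r,f_i)$, where $i$ is the position after $T$ steps. Thus $D_1=L/m$.

Apply (S1) with $\eta=1$ to the positions at times $0,T,2T,3T$. By reversibility, the three consecutive annotator–instance pairs have the same law. Hence $D_{3T}\le3C_1D_T$.

Let $T$ be the least power of three that is at least $\gamma^{-1}\log 2M$. Then $T=O(\log^3M)$ and $D_T\le T^{\log_3(3C_1)}L/m$. The graph is bipartite, so all eigenvalues of the walk other than $\pm1$ have modulus at most $1-\gamma$. The $T$-step probability from $r$ to $i$ is therefore at least
$$d_i/m-(1-\gamma)^T\sqrt{d_i/d_r}\ge d_i/(2m).$$
It follows that $\mathbb E\,c(A_r,f_i)\le2D_T$ when $r$ and $i$ are drawn independently in proportion to degree.

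Draw such a pair, call its values $A^*$ and $f^*$, and put
$$c^*=c(A^*,f^*),\qquad h_r=c(A_r,f^*)+c^*,\qquad h_i=c(A^*,f_i)+c^*.$$
Then $\mathbb E\sum_vd_vh_v\le8mD_T$. Fix a pair that satisfies this bound.

Apply (S1) to $A_r$ and $A^*$ in both orders, with $f=f^*$ and $f'=f_i$. Each of $c_e$ and $c(A^*,f_i)$ is then at most $1+\eta$ times the other, plus $C_\eta h_r$. Since $h_i-h_r\le c(A^*,f_i)\le h_i$, the first inequality of (4) follows. The second follows in the same way from (S2). ∎

*Proof of Theorem 3.* Put $\eta=\varepsilon/20$ and $W=2C_\eta/\eta$. It suffices to approximate the cost of every piece.

*A surrogate cost.* Call an edge *lopsided* if its larger height exceeds $W$ times its smaller height, and *balanced* otherwise. By (4),
$$|c_e-\max(h_r,h_i)|\le2\eta\max(h_r,h_i)\quad\text{if $e$ is lopsided},$$
$$c_e\le2W\min(h_r,h_i)\quad\text{if $e$ is balanced}.$$
Let $\tilde c_e$ be $\max(h_r,h_i)$ on lopsided edges and $c_e$ on balanced edges. Then $|\tilde c_e-c_e|\le4\eta c_e$.

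Write $\tilde c$ as a sum of four nonnegative vectors. The first is its restriction to lopsided edges. The other three are the terms of (1), restricted to balanced edges.

*Counting level sets.* Edges with $q_e=1$ cause no error. Fix one of the at most $\log_2M$ other rates $q$, and consider only edges of that rate. Both ends of such an edge have degree at least $\lambda/q$. For $t>0$, call $v$ *active* if $d_v\ge\lambda/q$ and $h_v>t/(2W)$. The number $n_t$ of active vertices satisfies
$$\int_0^\infty n_t\,dt\le2W\Gamma Lq/\lambda. \tag{5}$$

Let $S$ be the set of edges on which one of the four vectors exceeds $t$. Membership in $S$ is decided as follows.

- An edge with no active end is not in $S$.
- An edge with exactly one active end can be in $S$ only for the first vector. It is then in $S$ exactly when that end has height above $t$.
- For an edge with two active ends, it suffices to know which of $h$, $\rho$ and $\psi$ exceed $t$ at its ends, and the signs of $h_r-Wh_i$, $h_i-Wh_r$ and $[A_rf_i]_y-p_t$. Here $p_t$ is the threshold at which the monotone function $\ell$ crosses $t$, and the type of crossing takes $O(1)$ further bits.

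With $n$ active vertices, these signs come from at most $3M$ quadratic polynomials in $(K+1)n+1$ variables. So, over all queries and all $t$, at most $M^{CKn}$ sets $S$ arise with $n\ge1$ active vertices. For $n=0$, the set is empty.

*Sampling.* By Bernstein's inequality, a fixed $S$ satisfies
$$\Big|\sum_{e\in S}(u_e-1)\Big|\le\eta|S|+\frac{x}{\eta q}$$
with probability at least $1-2e^{-x}$. Take $x=CKn\log M$ with $C$ large. With probability $0.99$, the bound then holds for all pieces, rates, values of $n$ and sets $S$.

Integrate over $t$, use (5), and sum over the rates and the four vectors. This gives
$$\Big|\sum_e(u_e-1)\tilde c_e\Big|\le\eta\sum_e\tilde c_e+\frac{CKW\Gamma\log^2M}{\eta\lambda}L\le3\eta L$$
for $\lambda=CKW\Gamma\eta^{-2}\log^2M$. Thus $\sum_eu_ec_e$ lies between $\frac{1-7\eta}{1+4\eta}L$ and $\frac{1+7\eta}{1-4\eta}L$, as required.

*Size.* A piece keeps, in expectation, at most $\sum_e2\lambda(1/d_r+1/d_i)$ edges, which is $2\lambda$ per vertex. Each vertex lies in at most $K(1+\log_2M)$ pieces. Markov's inequality completes the proof. ∎

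*Proof of Theorem 4.* Suppose that $A,A'\in Z$ have $A_{yk}=A'_{yk}=1$ and $A_{yl}<A'_{yl}$. Take $f=\mathbf e_k$ and $f'=(\mathbf e_k+\mathbf e_l)/2$. The bracket in (S1) vanishes, while $c(A,f')>c(A',f')$. So (S1) fails for small $\eta$.

For the converse, fix $y$ and $\eta$, and put $g(A,f)=1-[Af]_y=\sum_l(1-A_{yl})f_l$. Suppose that one inequality fails along a sequence with constants tending to infinity. Since $\ell_\tau\le B$, its bracket tends to zero.

Pass to a convergent subsequence. The matrices in the bracket converge to members of $Z$ whose row $y$ contains a $1$. By nonsingularity, each such row contains exactly one.

For (S1), it follows that $f\to\mathbf e_k$ for some $k$, and that both limit rows have their $1$ at $k$. These rows agree because $\rho$ is identifying. Hence $(1-A_{yl})/(1-A'_{yl})\to1$ for $l\ne k$, and eventually $1-A_{yk}\le2g(A,f)$. So
$$g(A,f')\le(1+o(1))\,g(A',f')+2g(A,f).$$
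The Lipschitz property gives $c(A,f')\le(1+o(1))c(A',f')+\frac2\tau c(A,f)$, a contradiction.

For (S2), let the limit row of $A$ have its $1$ at $k$. Its other entries are below $1$, so $\|f-\mathbf e_k\|_1=O(g(A,f))$, and likewise for $f'$. Therefore
$$c(A',f)-c(A',f')\le\|f-f'\|_1/\tau=O\big(c(A,f)+c(A,f')\big),$$
again a contradiction. ∎

#### Volume regularization

The determinant enters only through the next lemma, whose constant does not depend on $K$.

**Lemma 4.** *Every nonsingular column-stochastic $A$ satisfies $\|A-P\|_1\le5V(A)$ for some permutation matrix $P$.*

*Proof.* Mark a largest entry $m_k$ in each column $k$. The squared Euclidean norm of that column is at most $m_k$. Hadamard's inequality gives $\sum_k(1-m_k)\le V(A)$. So the $0/1$ matrix of marks is within $2V(A)$ of $A$.

Two columns $k,l$ marked in the same row have Gram determinant at most $m_km_l-(m_km_l)^2\le1/4$. Take a maximal family of $n$ disjoint pairs of this kind. Fischer's inequality for $A^\top A$ gives $n\log4\le V(A)$.

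The unpaired columns are marked in distinct rows. Moving the other $2n$ marks produces a permutation matrix, at a further distance of at most $4n\le3V(A)$. ∎

If $K$ or $1/\tau$ exceeds $M$, Algorithm 2 keeps every annotation and Theorem 5 holds trivially. So assume $K,1/\tau\le M$. Fix a nonempty layer $U$; its existence implies $\lambda\le M$. All degrees and sums below refer to $U$.

Given a query, let $a_v$ be row $y$ of $A_r$, where $v=(r,y)$. Let $\mathbf e_{k_v}$ be the same row of the permutation matrix in Lemma 4, and put $\delta_v=\|a_v-\mathbf e_{k_v}\|_1$. Let $z_i$ be the index of a largest coordinate of $f_i$. For an edge $e=(v,i)$, put
$$p_e=\langle a_v,f_i\rangle,\qquad g_e=1-p_e,\qquad \ell_e=\ell_\tau(p_e).$$
Since $p_e\le f_{i,k_v}+\delta_v$,
$$1-f_{i,k_v}\le g_e+\delta_v. \tag{6}$$
If the query costs at most $L$ on $U$, then Lemma 4 and the annotator threshold give
$$\sum_eg_e\le L,\qquad\sum_{e=(v,i)}\delta_v\le\frac{5L}\mu,\qquad\sum_v\delta_v\le\frac{5\tau L}\lambda. \tag{7}$$

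Let $\mathcal T_L$ be the set of vectors $(\ell_e)_{e\in U}$ of all such queries, and put $\kappa=300/(\gamma\lambda)$.

**Lemma 5.** *For $s\ge1$, the set $\mathcal T_L$ is covered by $(Ms)^{C\kappa Ls}$ balls of radius $5B\sqrt{L/s}$. If $\kappa Ls<1$, the ball centered at the origin suffices.*

*Proof.* We round a query at random and describe the result by a short list.

*Rounding.* Let $t=\lceil s/\tau\rceil$, so that $s\le t\tau\le2s$. Let $\hat f_i$ be the empirical distribution of $t$ draws from $f_i$. Independently, let each $t\hat a_{vk}$ be binomial with parameters $t$ and $a_{vk}$. Then $\hat p_e=\langle\hat a_v,\hat f_i\rangle$ has mean $p_e$. Conditioning on $\hat a_v$ splits its variance into two terms, each at most $p_eg_e/t$ by concavity of $x(1-x)$.

Treating the cases $p'\ge p/2$ and $p'<p/2$ separately gives
$$|\ell_\tau(p')-\ell_\tau(p)|\le\frac{2B|p'-p|}{\max(p,\tau)}.$$
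Hence
$$\mathbb E\sum_e\big(\ell_\tau(\hat p_e)-\ell_e\big)^2\le\frac{8B^2}{t\tau}\sum_eg_e\le\frac{8B^2L}s. \tag{8}$$

*The list.* Color instance $i$ by $z_i$ and row $v$ by $k_v$. In each component, permute the class coordinates so that color $1$ has the largest volume. This changes no inner product. An edge is *mismatched* if its ends have different colors. By (6), it then satisfies $g_e+\delta_v\ge1/2$. The list has four kinds of entries.

1. *Instances whose color is not $1$, with their colors.* By (7), at most $12L/\mu$ edges are mismatched. Every color other than $1$ has at most half the volume of its component. By expansion, these colors have total volume at most $48L/(\gamma\mu)$. Instances have degree at least $\lambda/\mu$, so there are at most $48L/(\gamma\lambda)$ entries.

2. *Rows with at least half their edges mismatched, with their colors.* Every other row has the strict majority color of its neighbors. At a listed row, $g_e+\delta_v$ averages at least $1/4$. By (7) and the row threshold, there are at most $9L/\lambda$ entries.

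3. *Coordinates at which $\hat a_v$ differs from $\mathbf e_{k_v}$, with their values.* Their expected number is at most $t\sum_v\delta_v\le10sL/\lambda$.

4. *Nonzero coordinates of $\hat f_i$ other than $z_i$, with their values.* Let bars denote averages over the edges at $i$, and call class $k$ popular if $\bar a_k\ge3/4$. Since $\bar g=\sum_k(1-\bar a_k)f_{ik}$, the unpopular classes have $f_i$-mass at most $4\bar g$. If $n\ge2$ classes are popular, then $3n/4\le1+\bar\delta$, so $n\le4\bar\delta$. The expected number of entries at $i$ is thus at most
$$\sum_{k\ne z_i}\min(1,tf_{ik})\le4\bar\delta+4t\bar g.$$
This also holds when exactly one class is popular, because the omitted term is the largest one. By (7) and the instance threshold, the total is at most $(20+8s)L/\lambda$.

The list determines all colors, then all $\hat a_v$ and $\hat f_i$, and hence all $\hat p_e$. Its expected length is at most $\kappa Ls/3$. By (8) and Markov's inequality, some outcome has length at most $\kappa Ls$ and squared error at most $24B^2L/s$.

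Each entry has at most $(Ms)^C$ possible values. The empty list gives $\hat p_e=1$ for every edge, and therefore the zero loss vector. ∎

*Proof of Theorem 5.* Halving the layer $U$ causes relative error at most
$$\Xi=\sup_\theta\frac{|\sum_e\sigma_ec_e(\theta)|}{\sum_ec_e(\theta)},$$
where queries of zero cost are ignored. Put $\omega=\lambda^{-1/2}\le1/5$. We claim that
$$\mathbb E\,\Xi\le C\omega\log^{9/2}M. \tag{9}$$

At most $3M$ groups meet $U$, each in at least $\lambda$ edges. So
$$\mathbb E\max_G\frac{|\sum_{e\in G}\sigma_e|}{|G|}\le C\omega\sqrt{\log M}. \tag{10}$$
The volume term is constant on each annotator's group, so (10) controls it. For the loss term, we distinguish three ranges of the total cost.

*Cost at most $\omega$.* By (7), all $g_e$ and $\delta_v$ are at most $\omega$. By (6), every edge has $k_v=z_i$ and $f_{i,z_i}\ge1-2\omega$. Expanding $g_e=\sum_k(1-a_{vk})f_{ik}$ gives
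$$\ell_e=(1+O(\omega))\big[(1-a_{v,k_v})+(1-f_{i,z_i})\big].$$
The bracket is a nonnegative function of $v$ plus a nonnegative function of $i$. So (10) controls this range up to an additional $O(\omega)$.

*Cost at least $MB/\omega$.* Here $\sum_e\ell_e\le MB$, which is at most $\omega$ times the cost.

*Intermediate cost.* Let $L\ge\omega$. We first show that $\mathcal T_L$ lies within $\varrho=8BL\sqrt\kappa$ of the origin. If $\kappa L\le1/2$, use Lemma 5 with $s=1/(2\kappa L)$. Otherwise use $\sum_e\ell_e^2\le BL$.

For a radius $x\ge\varrho/\sqrt M$, put $s=25B^2L/x^2\le M^3$. If $s<1$, one ball covers $\mathcal T_L$. Otherwise Lemma 5 gives $\log\mathcal N(x)\le C(\varrho/x)^2\log M$. Both $B$ and $\gamma^{-1/2}$ are $O(\log M)$, so Dudley's bound yields
$$\mathbb E\sup_{\mathcal T_L}\Big|\sum_e\sigma_e\ell_e\Big|\le C\varrho\log^{3/2}M\le C\omega L\log^{7/2}M.$$
Divide by $L/2$ and sum over the $O(\log M)$ dyadic values of $L$ in this range. This proves (9).

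With probability $0.99$, no edge survives $\lceil\log_2 100M\rceil$ rounds. These rounds halve $O(\log^2M)$ layers. Each halving multiplies the current weighted cost of every query by a factor in $[1-\Xi,1+\Xi]$. By (9), the choice of $\lambda$ and Markov's inequality, the values of $\Xi$ sum to at most $\varepsilon/2$ with probability $0.95$. The output is then an $\varepsilon$-coreset. Each round outputs at most $4\lambda\Lambda$ annotations, which gives the size bound. ∎

#### The examples in Table 1

*No regularization.* Replace the second column of $I$ by $(1-\xi)\mathbf e_1+\xi\mathbf e_2$. This matrix and $I$ show that $\rho=0$ is not identifying.

*Trace.* Take the cyclic shift $\mathbf e_k\mapsto\mathbf e_{k-1}$, and the same matrix with its third column replaced by $(\mathbf e_1+\mathbf e_2)/2$. Both have zero trace and a $1$ in position $(1,2)$, but their first rows differ.

*Volume.* The clipped case is Theorem 5. For exact cross-entropy, let $\mathcal P$ be the open simplex. Take $A=[1,\beta^2]$ and $A'=[1,\beta]$, and let $f\to\mathbf e_1$ and $f'\to\mathbf e_2$. Then (S1) with $\eta=1/2$ would give $2\log\frac1\beta\le\frac32\log\frac1\beta+O(\beta)$, which fails as $\beta\to0$.

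*Volume and squared logit range.* To the previous cost add $\psi(f)=\nu s(f)^2$, where $\nu>0$ and $s(f)=\log(\max_kf_k/\min_kf_k)$. Lemma 4 and (6) give $1-\max_kf_k\le5c/\mu$, and also $\nu s(f)^2\le c$. So $c$ is bounded below by a positive constant. For any fixed matrix, the losses at $f$ and $f'$ differ by at most
$$s(f)+s(f')\le\eta\psi(f)+\eta\psi(f')+\frac2{\eta\nu}.$$
The positive lower bound absorbs the last term into the brackets of (S1) and (S2), so both hold.

## Conclusion

For CCEM objectives of the form (1) with an unrestricted classifier, the worst-case coreset size is either nearly the sum or nearly the product of the numbers of instances and annotators. Stability decides which. For clipped cross-entropy, and under the assumptions of Theorem 4, stability is an identifiability condition, which explains the coincidence noticed by Yang, Li, and Pedrycz (2026). With clipping and volume regularization, the optimal size for small $\varepsilon$ is $\min\{NR,\Lambda/\varepsilon^2\}$ up to logarithms. In particular, the polynomial dependence on $1/\mu$ and $1/\tau$ cannot be avoided.
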